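# Sharp Generalization Bounds for Streaming Learners with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose output is described by $S$ bits has a generalization gap of order at most $\sqrt{S/n}$ on $n$ examples. We show that this bound, known as Occam's razor, is not tight if the learner must also compute its output with $S$ bits of memory, in a few passes over the data. With $p$ passes and $\log n\lesssim S\le n$, the worst-case gap is of order
$$\sqrt{\frac Sn\,\min\Big\{1,\ \frac{p}{\log(e+n/S)}\Big\}}.$$
The upper bound holds for every data distribution, bounded loss, and update rule, both on average and with sub-Gaussian tails. It rests on a change of measure that plants repeated examples in the stream. As consequences, we determine the tradeoff between examples, memory, and passes for agnostic learning on $d$ points. We also show that rate-optimal one-pass regression of a $\beta$-smooth function takes $\Theta(n^{1/(2\beta+1)}\log n)$ bits. In both problems, training needs a logarithmic factor more memory than storing the result.

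## 1 Introduction

Occam's razor [1] is among the most widely applicable generalization bounds. If a learning algorithm has at most $2^S$ possible outputs and the loss lies in $[0,1]$, then Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the population loss and the training loss differ by at most
$$\sqrt{\frac{S\log 2+\log(2/\delta)}{2n}}.\tag{1}$$
The same principle underlies description-length bounds for adaptive data analysis [2] and bounds based on mutual information [3, 4, 5]. For unrestricted algorithms, (1) is tight up to a constant.

Many learning algorithms read the examples one at a time, update a state of limited size, and repeat this for a few passes. Stochastic gradient descent in finite precision is one example. If the state has $S$ bits, then (1) applies. However, (1) uses only the size of the last state, although all earlier states are equally small. This raises the question of how much a streaming learner with $S$ bits of memory can overfit. To our knowledge, no bound of smaller order than (1) was known for general distributions and losses.

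A related question is how much memory is needed to learn at the statistically optimal rate. Strong lower bounds are known for problems with hidden structure, such as sparse or parity problems [6, 7, 8, 9]. For nonparametric regression, the standard lower bound only counts the bits needed to store an accurate estimate. For smoothness $\beta$, this number is of order $n^{1/(2\beta+1)}$ [10], and the online estimator of [11] matches it up to logarithmic factors. A counting argument cannot decide whether such factors are necessary.

The closest earlier results concern the coin problem. In [12], it is shown that computing the majority of $n$ fair bits with large constant advantage requires $\Omega(\log n)$ bits of memory, and that this cost adds up over randomly interleaved coins. The lower bound is extended to several passes in [13], and biased coins are treated in [14]. These works concern a fixed collection of statistics under a specific distribution. A generalization bound must also cover learners that choose their statistics after seeing the data, that track very many statistics weakly, or that memorize individual examples.

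**Contributions.** Our main tool is a change-of-measure inequality for sets that can be recognized with little memory (Lemma 1). From it, we obtain i) a bound on the average generalization gap that improves on (1) by a factor of order $\sqrt{\log(n/S)}$ for one pass (Theorem 1), which we match with a lower bound for every number of passes (Theorem 2); ii) a high-probability bound with the optimal dependence on the confidence (Theorem 3); and iii) tight memory bounds for agnostic classification (Theorem 4) and nonparametric regression (Theorem 5). For interleaved coins, our results show that the success probability is exponentially small below the memory threshold (Corollary 1).

### Preliminaries and Notation

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. We write $Pf$ for the mean of $f$ under $P$, and $\mathrm{KL}(Q\|P)$ for the Kullback-Leibler divergence. We repeatedly use the Donsker-Varadhan inequality, which states that, for $f\ge0$,
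$$\log Pf\ \ge\ Q\log f-\mathrm{KL}(Q\|P).\tag{2}$$

**Streaming Setting.** The examples $Z_1,\dots,Z_n$ are drawn independently from a distribution $P$ on a measurable space $\mathcal Z$. A *$(p,S)$-learner*, for integers $p,S\ge1$, has a state in $\{0,1\}^S$ and reads $Z_1,\dots,Z_n$, in this order, $p$ times. Each new state is an arbitrary measurable function of the old state, the current example, the time, the pass, and a random seed. The seed is independent of the data and does not count as memory. The output $W$ is a function of the final state and the seed.

For a loss function $\ell$ with values in $[0,1]$, the generalization gap is
$$\mathrm{gen}=P\,\ell(W,\cdot)-\frac1n\sum_{i=1}^n\ell(W,Z_i).$$
Our bounds are expressed through the *effective memory* $\kappa$, defined by
$$\Lambda=\log\Big(e+\frac nS\Big),\qquad \kappa=S\min\Big\{1,\frac p\Lambda\Big\}.$$

A *program* is a deterministic one-pass algorithm with a fixed initial state and time-dependent transitions. It *recognizes* a set $E\subseteq\mathcal Z^n$ if its final state determines whether the input lies in $E$.

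## 2 Average Generalization Bounds

In this section, we determine the largest possible average gap of a streaming learner. Tail bounds follow in Section 3. All proofs are deferred to Appendix A.

### 2.1 Main Lemma

**Lemma 1.** *Let $P$ be a distribution with full support on a finite set $\mathcal Z$, and let $D\ge1$ be an integer with $4^D\le n$. There is a distribution $P^*$ on $\mathcal Z^n$, depending only on $P$, $n$, and $D$, with the following property. Let $E$ be a nonempty set recognized by a program with at most $e^H$ states. Then, for every $g:\mathcal Z\to[-1,1]$ with $Pg=0$ and every $\lambda\in(0,2^{-D}]$,*
$$\lambda\,\mathbb E\Big[\sum_{i=1}^n g(Z_i)\,\Big|\,E\Big]\le 4\log\frac{P^*(E)}{P^n(E)}+48\lambda^2n+\frac{192}{D}\Big(H+\log\frac1{P^n(E)}\Big).\tag{3}$$

For an arbitrary set $E$, (2) bounds the left-hand side by $\log(1/P^n(E))+\lambda^2n/2$, which leads to Occam's razor. In (3), the term $\log(1/P^n(E))$ is divided by $D$. The new term $\log(P^*(E)/P^n(E))$ has a nonpositive average over any partition of $\mathcal Z^n$, because $P^*$ does not depend on $E$.

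Under $P^*$, a small pool of examples is planted repeatedly in the stream, in blocks of length $2\tau$. Repetitions make large empirical deviations more likely, so a set with a biased average gains probability. The gain is reduced by the information that the state carries about examples whose age is between $\tau$ and $2\tau$. Summed over $D$ dyadic values of $\tau$, this information is at most $H+\log(1/P^n(E))$.

The idea of charging the memory separately for examples of different ages comes from [12]. Our estimate of the cost of planting (Lemma 2) is a reverse hypercontractive inequality in the spirit of [15, 16]. Its proof passes from the divergence of a group of examples to that of a single example, as in the samplewise bounds of [5].

### 2.2 Matching Upper and Lower Bounds

Once the states at the ends of the $p$ passes are specified, all passes can be simulated in parallel. The possible values of these states therefore partition $\mathcal Z^n$ into sets to which Lemma 1 applies.

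**Theorem 1** (Average bound). *For every $(p,S)$-learner, every distribution, and every loss with values in $[0,1]$,*
$$|\mathbb E[\mathrm{gen}]|\le C\sqrt{\kappa/n}.$$

Since the loss is arbitrary, Theorem 1 also bounds the advantage of any test that uses $W$ to distinguish a uniformly chosen training example from a fresh one. The next result shows that only the constant can be improved.

**Theorem 2** (Lower bound). *Assume that $C\log(en)\le S\le n$, and let $p\ge1$. There is a binary classification problem with the $0/1$ loss, and a $(p,S)$-learner, for which*
$$\mathbb E[\mathrm{gen}]\ge c\sqrt{\kappa/n}.$$

Thus, the worst-case gap grows as $\sqrt p$ until $p$ is of order $\Lambda$. From that point on, Occam's razor is tight.

## 3 High-Probability Bounds

Lemma 1 holds for each set separately, so it can also be applied to the sets on which the gap is large.

**Theorem 3** (High-probability bound). *For every $(p,S)$-learner, every distribution, every loss with values in $[0,1]$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
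$$|\mathrm{gen}|\le C\sqrt{\frac{\kappa+\log(2/\delta)}{n}}.$$

The probability is over both the data and the seed, so the bound concerns a single run of the learner. The confidence term is already needed for a fixed hypothesis. Hence, up to constants, Theorem 3 replaces $S$ by $\kappa$ in (1) at no further cost.

## 4 The Memory Needed for Optimal Learning

A learner that estimates many weak signals must be correlated with the noise in its training data. An upper bound on overfitting therefore limits what can be learned. We make this precise through the fingerprinting argument of [17], in the score form of [18].

Fix $d\ge1$, $\alpha\in(0,1/2]$, and a measurable function $\psi:\mathbb R\to[0,1]$ that vanishes outside $[0,1)$. For $\theta\in[-1,1]^d$, set
$$\psi_j(x)=\psi(dx-j+1),\qquad f_\theta=\alpha\sum_{j=1}^d\theta_j\psi_j.$$
Under $P_\theta$, an example $(X,Y)$ has $X$ uniform on $[0,1)$, and $Y\in\{-1,1\}$ with conditional mean $f_\theta(X)$.

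**Proposition 1.** *Let $\theta$ be uniform on $[-1,1]^d$, and let the examples be drawn from $P_\theta$. Every $(p,S)$-learner with output $W\in[-1,1]^d$ satisfies*
$$\mathbb E\langle\theta,W\rangle\le C\alpha\sqrt{n\min\{\kappa,d\}}.$$

Our first application is to agnostic classification. The learner need not be proper.

**Theorem 4** (Agnostic learning). *Let $\mathcal F$ be a class of binary classifiers with VC dimension $d\ge1$, and let $0<\varepsilon\le1/16$. If a $(p,S)$-learner has expected excess risk at most $\varepsilon$ relative to $\mathcal F$ under every distribution, then*
$$n\ge c\,\frac d{\varepsilon^2}\max\Big\{1,\frac{d\log(1/\varepsilon)}{pS}\Big\}.\tag{4}$$
*If $\mathcal F$ consists of all classifiers on $d$ points and $S\ge C(d+\log(1/\varepsilon))$, then a sample size of the order in (4) suffices.*

A classifier on $d$ points occupies one bit per point. Finding a good one in a single pass, with a sample size of the optimal order, takes $\Theta(\log(1/\varepsilon))$ bits per point.

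Next, we consider regression. For $\beta>0$, let $k=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $1$, and whose $k$th derivative is $(\beta-k)$-Hölder with constant $1$. The examples have $X$ uniform, $Y\in[-1,1]$, and $\mathbb E[Y\mid X]=f(X)$ for some $f\in\mathcal F_\beta$. We say that a learner is *$A$-optimal* if its output $\hat f$ satisfies
$$\mathbb E\|\hat f-f\|_2^2\le An^{-2\beta/(2\beta+1)}$$
under all such distributions.

**Theorem 5** (Nonparametric regression). *Fix $\beta>0$. For every $A>0$, there is $c_{A,\beta}>0$ such that, for all sufficiently large $n$, every $A$-optimal $(p,S)$-learner satisfies*
$$pS\ge c_{A,\beta}\,n^{1/(2\beta+1)}\log n.$$
*Conversely, for some $A$ depending only on $\beta$, there is an $A$-optimal one-pass learner with $S=O(n^{1/(2\beta+1)}\log n)$.*

## 5 Comparison with Previous Bounds

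Theorem 1 cannot be obtained by estimating the information terms in [4, 5] more carefully. To see this, let $C\log(en)\le S\le n$, and split a stream of fair signs into about $S/2$ blocks. In one pass, a learner can store the majority of each block. Its output then has mutual information of order $S$ with the data, and of order $S/n$ with a typical example. Both bounds are therefore of order $\sqrt{S/n}$, whereas Theorem 1 shows that the gap is $O(\sqrt{S/(n\Lambda)})$ for every loss.

For a single coin, Theorem 1 shows that an output in $[-1,1]$ whose expected product with $n^{-1/2}\sum_iZ_i$ is $\gamma$ requires $pS\ge c\gamma^2\log n$. For constant $\gamma$, this is the order established in [12, 13]. For many coins, Theorem 3 gives the following direct product statement.

**Corollary 1.** *Let the examples $(J_i,Y_i)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$, and let $\gamma\in(0,1]$. If $pS\le c\gamma^2d\log(e+n/d)$, then every $(p,S)$-learner with output $W\in[-1,1]^d$ satisfies*
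$$\Pr\Big[\sum_{i=1}^nW_{J_i}Y_i\ge\gamma\sqrt{nd}\Big]\le2e^{-c\gamma^2d}.$$

For $n\ge d$, the true majorities achieve an expected sum of order $\sqrt{nd}$. Thus, below the memory threshold, recovering a constant fraction of this value is exponentially unlikely.

## 6 Discussion and Limitations

We determined, up to constants, how the worst-case generalization gap depends on the memory and the number of passes. The constants in our proofs are large, so the improvement over (1) concerns the order of the bound rather than its value at practical sample sizes.

The examples must be identically distributed. If each sign in the example of Section 5 is tagged with the index of its block, the examples remain independent, but the stored majorities have a gap of order $\sqrt{S/n}$. Our proof also requires that all passes use the same order, and we do not know whether the bounds hold when the data is reshuffled between passes. Finally, the upper bounds hold for all $S$, but we do not claim that they are tight when $S$ is below $C\log(en)$.

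## Appendix A. Deferred Proofs

### A.1 Proofs for Section 2

We begin with the planting operation. Let $P$ have full support on a finite set $\mathcal Z$, and fix an integer $r\ge1$. For $v\in\mathcal Z$, draw $X\sim P^r$ and an independent index $I$, which equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,r\}$. If $I\ge1$, overwrite $X_I$ with $v$. The resulting law of $(I,X)$ is
$$K_v(0,x)=\frac{P^r(x)}2,\qquad K_v(i,x)=\frac{P^r(x)\,\mathbf 1\{x_i=v\}}{2rP(v)}\quad(i\ge1).$$
For a pool $v\in\mathcal Z^m$, let $K_v$ be the product of $K_{v_1},\dots,K_{v_m}$. For a function $q$ on $\mathcal Z^{rm}$, we write $K_vq$ for the mean of $q$ on the resulting $m$ groups of $r$ examples.

**Lemma 2.** *Let $0<\eta\le1$, let $u:\mathcal Z\to[-\eta,\eta]$ satisfy $Pu=0$, and set $P_u=(1+u)P$. Let $Q$ be a distribution on $\mathcal Z^{rm}$ with density $q$ relative to $P^{rm}$. Then*
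$$\mathbb E_{V\sim P_u^m}[\log K_Vq]\ge\frac1{2r}\sum_{i=1}^{rm}\mathbb E_Q[u(X_i)]-\frac{48}r\,\mathrm{KL}(Q\|P^{rm})-\frac{2m\eta^2}r.$$

*Proof.* We first construct a coupling for $m=1$, and then apply it to the groups one at a time.

*The average marginal.* Let $m=1$ and $\Delta=\mathrm{KL}(Q\|P^r)$. Let $\bar Q$ be the average of the $r$ marginals of $Q$, and let $\bar q$ be its density relative to $P$. Set $\varphi(y)=y\log y-y+1$. The divergence is convex, and it is superadditive relative to a product measure. Hence,
$$P\varphi(\bar q)=\mathrm{KL}(\bar Q\|P)\le\Delta/r.$$
On $[0,2]$, we have $\varphi(y)\ge(y-1)^2/4$, since $\varphi''\ge1/2$ there. For $y>2$, we have $\varphi(y)\ge y/8\ge1/4$, since $\varphi(y)/y$ is increasing on $[1,\infty)$. With $\chi=\mathbf 1\{\bar q\le2\}$, it follows that
$$P(1-\bar q\chi)^2\le\frac{4\Delta}r,\qquad\bar Q(1-\chi)\le\frac{8\Delta}r.\tag{5}$$

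*The coupling.* Define
$$A(x)=\frac1{2r}\sum_{i=1}^r(1+u(x_i))\chi(x_i),\qquad B(v)=1-\frac{\bar q(v)\chi(v)}2.$$
Both functions take values in $[0,1]$, and $Q(1-A)=P_uB$. Denote this common value by $a$. Let $(I,X,V)$ have the law
$$\Gamma(i,x,v)=\frac{Q(x)(1+u(x_i))\chi(x_i)\mathbf 1\{v=x_i\}}{2r}\quad(i\ge1),$$
$$\Gamma(0,x,v)=Q(x)(1-A(x))\frac{P_u(v)B(v)}a.$$
If $a=0$, the second part and the terms that it contributes below are zero.

Summing over $i$ and $v$ shows that $X\sim Q$. The indices $i\ge1$ give the value $v$ a total mass of $P_u(v)(1-B(v))$, and the index $0$ gives it mass $P_u(v)B(v)$. Thus, $V\sim P_u$.

*The cost of the coupling.* Let $R(i,x,v)=P_u(v)K_v(i,x)$. On the support of $\Gamma$, the ratio $\Gamma/R$ equals $q(x)$ if $i\ge1$, and $2q(x)(1-A(x))B(v)/a$ if $i=0$. Therefore,
$$\mathrm{KL}(\Gamma\|R)=\Delta+Q\big[(1-A)\log(2(1-A))\big]+P_u\big[B\log(B/a)\big].\tag{6}$$
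To bound the last term, we use $\log(2B)\le2B-1$, $a\log(2a)\ge a-1/2$, $P_u\le2P$, and (5):
$$P_u[B\log(B/a)]\le\tfrac12P_u(2B-1)^2\le P(1-\bar q\chi)^2\le4\Delta/r.$$

For the middle term, let $\bar u(x)$ and $\bar e(x)$ be the averages of $u$ and $(1+u)(1-\chi)$, respectively, over the coordinates of $x$. Then $2(1-A)=1-\bar u+\bar e$ and $0\le\bar e\le2$. Since $y\log y\le(y-1)+(y-1)^2$,
$$(1-A)\log(2(1-A))\le\frac{\bar e-\bar u}2+\bar u^2+\bar e^2\le-\frac{\bar u}2+\bar u^2+\frac52\bar e.$$
By (5), $Q\bar e\le16\Delta/r$. Under $P^r$, the variable $\bar u$ is centered and sub-Gaussian with variance proxy $\eta^2/r$. This implies that $P^r\exp(r\bar u^2/(4\eta^2))\le\sqrt2$ [19, Thm. 2.6]. By (2),
$$Q\bar u^2\le\frac{4\eta^2}r\big(\Delta+\log\sqrt2\big)\le\frac{4\Delta+2\eta^2}r.$$
Inserting these estimates into (6) gives
$$\mathrm{KL}(\Gamma\|R)\le\Big(1+\frac{48}r\Big)\Delta-\frac1{2r}\sum_{i=1}^r\mathbb E_Q[u(X_i)]+\frac{2\eta^2}r.\tag{7}$$

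*Several groups.* For general $m$, write $X=(X^1,\dots,X^m)$. Given the first $j-1$ triples, draw $(I_j,X^j,V_j)$ from the coupling above, applied to the conditional law of $X^j$ given $X^1,\dots,X^{j-1}$ under $Q$. Let $\Gamma$ now denote the joint law of all triples.

By construction, $X\sim Q$. Each $V_j$ has law $P_u$ given the past, so $V\sim P_u^m$. In particular, $V$ has the same law under $\Gamma$ and $R^m$. By the chain rule and (7),
$$\begin{aligned}\mathbb E_V\big[\mathrm{KL}(\Gamma(\cdot\mid V)\|K_V)\big]&=\mathrm{KL}(\Gamma\|R^m)\\&\le\Big(1+\frac{48}r\Big)\mathrm{KL}(Q\|P^{rm})-\frac1{2r}\sum_{i=1}^{rm}\mathbb E_Q[u(X_i)]+\frac{2m\eta^2}r.\end{aligned}$$
Finally, (2) gives
$$\log K_Vq\ge\mathbb E_\Gamma[\log q(X)\mid V]-\mathrm{KL}(\Gamma(\cdot\mid V)\|K_V).$$
The result follows by averaging over $V$, since $Q\log q=\mathrm{KL}(Q\|P^{rm})$. ∎

*Proof of Lemma 1.* Let $N$ be the power of four with $n\le N<4n$. Extend the stream to the times $-N<i\le2N$ by adding independent examples from $P$, which the program ignores. Let $\mathbb P$ be the law of the extended stream, let $\mathbb Q=\mathbb P(\cdot\mid E)$, and let $M_t$ be the state after time $t$. The added examples have law $P$ also under $\mathbb Q$.

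*The distribution $P^*$.* Choose $r$ uniformly from $\{2,4,\dots,2^D\}$, and set
$$m=N/r^2,\qquad\tau=rm=N/r.$$
These are integers, since $4^D\le N$. Choose $\sigma$ uniformly from $\{1,\dots,2\tau\}$, and let $t_k=\sigma+2\tau(k-1)$ for $k=0,\dots,r$. Then $-N<t_0\le0$ and $n\le t_r\le2N$. We call $(t_{k-1},t_k]$ the $k$th *block*, and its first $\tau$ positions its *active half*.

Draw a pool $V\sim P^m$. Given $V$, draw the $r$ active halves independently from $K_V$, and draw all other examples independently from $P$. Denote the resulting law by $P^*_{r,\sigma}$. We let $P^*$ be the law of $Z_1,\dots,Z_n$ after averaging over $r$ and $\sigma$.

*One scale.* Fix $r$ and $\sigma$, and let $\Pi=(M_{t_0},\dots,M_{t_r})$. This vector determines whether $E$ occurs. For each value $\pi$ of positive probability, the event $\{\Pi=\pi\}$ is a product set over the blocks: block $k$ must take the program from $\pi_{k-1}$ to $\pi_k$.

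Let $q_{k,\pi}$ be the density, relative to $P^\tau$, of the $k$th active half under $\mathbb P(\cdot\mid\Pi=\pi)$. By Bayes' rule, $q_{k,\pi}(x)$ is the probability that block $k$ makes its required transition when its active half equals $x$, divided by the unconditional probability of that transition. Consequently,
$$P^*_{r,\sigma}(\Pi=\pi\mid V)=\mathbb P(\Pi=\pi)\prod_{k=1}^rK_Vq_{k,\pi}.$$
Summing over the values of $\pi$ for which $E$ occurs, we obtain
$$\frac{P^*_{r,\sigma}(E)}{P^n(E)}=\mathbb E_{\Pi\sim\mathbb Q}\,\mathbb E_{V\sim P^m}\Big[\prod_{k=1}^rK_Vq_{k,\Pi}\Big].$$

Set $\eta=\lambda r\le1$ and $u=\eta g$. We apply (2), keeping the law of $\Pi$ and changing that of $V$ to $P_u^m$. This costs $m\,\mathrm{KL}(P_u\|P)\le mPu^2\le m\eta^2$. We then apply Lemma 2 to each of the $r$ blocks. Since $m\eta^2=\lambda^2N$, this gives
$$\log\frac{P^*_{r,\sigma}(E)}{P^n(E)}\ge\frac\lambda2\sum_{i\text{ active}}\mathbb E_{\mathbb Q}[g(Z_i)]-\frac{48}r\sum_{k=1}^r\mathbb E_{\mathbb Q}\big[\mathrm{KL}(q_{k,\Pi}P^\tau\|P^\tau)\big]-3\lambda^2N.\tag{8}$$

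*Summing over the scales.* Under $\mathbb P$, the states form a Markov chain. For $s\le t$, let $\rho_{s,t}$ be its transition probability from time $s$ to time $t$, evaluated at the realized states $(M_s,M_t)$. On the realized active half, $q_{k,\Pi}$ equals $\rho_{t_k-\tau,t_k}/\rho_{t_k-2\tau,t_k}$. Given any value of $\Pi$ for which $E$ occurs, $\mathbb P$ and $\mathbb Q$ agree. Hence, the $k$th expected divergence in (8) equals $J(t_k,\tau)$, where
$$J(t,\tau)=\mathbb E_{\mathbb Q}\Big[\log\frac{\rho_{t-\tau,t}}{\rho_{t-2\tau,t}}\Big].$$

Fix $t\in\{1,\dots,2N\}$. The sum of $J(t,\tau)$ over $\tau=N/2,N/4,\dots,N/2^D$ telescopes. Since transition probabilities are at most one, Jensen's inequality gives
$$\sum_\tau J(t,\tau)\le\mathbb E_{\mathbb Q}\Big[\log\frac1{\rho_{t-N,t}}\Big]\le\log\frac{\mathbb E_{\mathbb P}[1/\rho_{t-N,t}]}{P^n(E)}\le H+\log\frac1{P^n(E)}.\tag{9}$$
In the last step, we used that the conditional mean of $1/\rho_{s,t}$ given $M_s$ is the number of states that can be reached from $M_s$ at time $t$.

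*Averaging.* As $\sigma$ ranges over its $2\tau$ values, the times $t_1,\dots,t_r$ take each value in $\{1,\dots,2N\}$ exactly once. Moreover, each $i\in\{1,\dots,n\}$ is active for half of these values. The added examples contribute zero to the first sum in (8). Thus, the average over $\sigma$ of the right-hand side of (8) is
$$\frac\lambda4\sum_{i=1}^n\mathbb E_{\mathbb Q}[g(Z_i)]-\frac{24}N\sum_{t=1}^{2N}J(t,\tau)-3\lambda^2N.$$
We now average over $r$ and use (9), the concavity of the logarithm, and $N<4n$. This yields
$$\log\frac{P^*(E)}{P^n(E)}\ge\frac\lambda4\sum_{i=1}^n\mathbb E_{\mathbb Q}[g(Z_i)]-\frac{48}D\Big(H+\log\frac1{P^n(E)}\Big)-12\lambda^2n,$$
which is equivalent to (3). ∎

The proofs of Theorems 1 and 3 share three reductions.

First, if $p\ge\Lambda/3$, then $\kappa\ge S/3$, and both theorems follow from (1) and its integral over $\delta$. We therefore assume that $\Lambda>3p\ge3$. In this case,
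$$\kappa=\frac{pS}\Lambda,\qquad\frac n{pS}=\frac{e^\Lambda-e}p\ge\frac{e^\Lambda}\Lambda\ge e^{\Lambda/2}>4.\tag{10}$$

Second, it suffices to prove both bounds for each fixed seed. The learner then has finitely many transition maps $\mathcal Z\to\{0,1\}^S$, which generate a finite measurable partition of $\mathcal Z$. Its output depends on the examples only through their cells. We apply Lemma 1 to the cells of positive probability in this partition, or in a finite refinement of it.

Third, let $T=(T_1,\dots,T_p)$ list the states at the ends of the passes. For a fixed value $t$, consider the program that runs all passes in parallel, starting the first from the initial state and pass $j\ge2$ from $t_{j-1}$. By induction over the passes, this program ends in the state $t$ if and only if $T=t$. Hence, $\{T=t\}$ is recognized with $2^{pS}$ states. We let $w_t$ denote the output of the learner on this event.

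*Proof of Theorem 1.* Replacing each $\ell(w_t,\cdot)$ by its conditional mean on the cells does not change $\mathbb E[\mathrm{gen}]$. Set
$$H=pS,\qquad D=\Big\lfloor\tfrac12\log_2\frac nH\Big\rfloor,\qquad\lambda=\sqrt{\frac H{nD}}.$$
By (10), $D\ge1$ and $D\ge\frac14\log_2(n/H)\ge\Lambda/8$. Also, $4^D\le n$ and $\lambda\le2^{-D}$.

Apply Lemma 1 to each nonempty set $E_t=\{T=t\}$, with $g=\pm(P\ell(w_t,\cdot)-\ell(w_t,\cdot))$ and the same sign for all $t$. By Jensen's inequality,
$$\sum_tP^n(E_t)\log\frac{P^*(E_t)}{P^n(E_t)}\le0,\qquad\sum_tP^n(E_t)\log\frac1{P^n(E_t)}\le H.$$
Averaging (3) with the weights $P^n(E_t)$ therefore gives
$$\lambda n|\mathbb E[\mathrm{gen}]|\le48\lambda^2n+384H/D.$$
Hence, $|\mathbb E[\mathrm{gen}]|\le432\sqrt{H/(nD)}\le432\sqrt{8\kappa/n}$. ∎

*Proof of Theorem 2.* Let $d=\lceil c_0\kappa\rceil\le n$, where $c_0\in(0,1)$ is a small constant, and let $a=\lceil n/d\rceil$. The examples $(J_i,Y_i)$ are uniform on $\{1,\dots,d\}\times\{-1,1\}$. A *tally* for the point $j$ counts the positive and the negative labels among the first $a$ occurrences of $j$, and thus has at most $(a+1)^2$ values. In each pass, the learner keeps tallies for up to $\lceil d/p\rceil$ new points. At the end of the pass, it stores their majority labels $W_j$ and erases the tallies.

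Since $\kappa\ge S/\Lambda$, we have $n/d\le e^{2\Lambda}/c_0$. A tally therefore occupies at most $C_0\Lambda\log(e/c_0)$ bits, for an absolute constant $C_0$. Moreover, $\lceil d/p\rceil\le c_0S/\Lambda+1$. The total memory is at most
$$c_0S+1+C_0(c_0S+\Lambda)\log(e/c_0).$$
This is at most $S$ if we first choose $c_0$ small and then choose the constant in the assumption $S\ge C\log(en)$ large.

Every classifier has population loss $1/2$, so $\mathrm{gen}=\frac1{2n}\sum_iW_{J_i}Y_i$. Labels that enter no tally contribute zero on average. By the Paley-Zygmund inequality, each point occurs at least $n/(2d)$ times with probability at least $1/8$. By Hölder's inequality and the fourth moment, a sum of $k$ fair signs has expected absolute value at least $\sqrt{k/3}$. Hence,
$$\mathbb E[\mathrm{gen}]\ge\frac d{2n}\cdot\frac18\sqrt{\frac n{6d}}\ge c\sqrt{\frac\kappa n}.\qquad∎$$

### A.2 Proofs for Section 3

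*Proof of Theorem 3.* Round the loss down to a multiple of $1/n$. This changes the gap by at most $1/n$, which can be absorbed into the constant. Refine the partition of $\mathcal Z$ so that each rounded function $\ell(w_t,\cdot)$ is constant on the cells.

Fix $\varepsilon\in(0,1]$ such that $k=n\varepsilon^2$ satisfies $k\ge C_0\max\{1,\kappa\}$, where $C_0\ge4$ is chosen below. Set $H=pS+1+2\log n$, and consider the nonempty sets among
$$E_{t,\pm}=\{T=t,\ \pm\mathrm{gen}\ge\varepsilon\}.$$
These sets are disjoint, and there are at most $e^H$ of them. Each is recognized with at most $2^{pS}(n^2+1)\le e^H$ states, since it suffices to add a counter for the integer $\sum_in\ell(w_t,Z_i)$ to the program for $\{T=t\}$.

Assume that their union has positive probability, and denote this probability by $e^{-L}$. Give each set $E$ the weight $\omega_E=e^LP^n(E)$. By Jensen's inequality and disjointness,
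$$\sum_E\omega_E\log\frac{P^*(E)}{P^n(E)}\le L,\qquad\sum_E\omega_E\log\frac1{P^n(E)}\le H+L.$$

Let $D=\lfloor\log_2(2/\varepsilon)\rfloor$ and $\lambda=\varepsilon/96$. Then $D\ge1$, $4^D\le4/\varepsilon^2\le n$, and $\lambda\le2^{-D}$. We apply Lemma 1 to $E_{t,\pm}$ with $g=\pm(P\ell(w_t,\cdot)-\ell(w_t,\cdot))$. The left-hand side of (3) is then at least $\lambda n\varepsilon$. Averaging with the weights $\omega_E$ gives
$$\frac k{192}\le196L+\frac{384H}D.\tag{11}$$

It remains to bound $H/D$. Since $D\ge\max\{1,\log(1/\varepsilon)\}$, we have $3D\ge\log(en/k)$. Let $y=k/\kappa\ge C_0$. By (10),
$$(1+\log y)\log(en/k)\ge\log(n/\kappa)\ge\Lambda/2.$$
Furthermore, $1+2\log n\le2\log(en/k)+2\log k$. Together with $pS=\kappa\Lambda$, these inequalities imply that
$$\frac HD\le6k\,\frac{1+\log y}y+6(1+\log k).$$
Both $y$ and $k$ are at least $C_0$. Thus, for a large enough absolute constant $C_0$, the last term in (11) is at most $k/384$. It follows that $L\ge ck$, that is,
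$$\Pr[|\mathrm{gen}|\ge\varepsilon]\le e^{-cn\varepsilon^2}.$$
To conclude, choose $n\varepsilon^2=C(\kappa+\log(2/\delta))$ with $C$ large. If this choice gives $\varepsilon>1$, the claim is trivial. ∎

### A.3 Proofs for Section 4

*Proof of Proposition 1.* The score of $P_\theta$ with respect to $\theta_j$ is
$$s_j(x,y)=\frac{\alpha y\psi_j(x)}{1+yf_\theta(x)}.$$
The scores have mean zero and are bounded by $2\alpha$. Their supports are disjoint, and each has probability at most $1/d$. The map $\theta\mapsto\mathbb E_\theta[W_j]$ is a polynomial, and its derivative with respect to $\theta_j$ is $\mathbb E_\theta[W_j\sum_is_j(Z_i)]$. Integration by parts in $\theta_j$ gives
$$\mathbb E\langle\theta,W\rangle=\mathbb E\Big[\sum_{i=1}^ng_{\theta,W}(Z_i)\Big],\qquad g_{\theta,w}=\sum_{j=1}^d\frac{1-\theta_j^2}2\,w_js_j.$$

We have $|g_{\theta,w}|\le\alpha$ and $P_\theta g_{\theta,w}=0$. For each fixed $\theta$, apply Theorem 1 with the loss $\ell(w,\cdot)=(1-g_{\theta,w}/\alpha)/2$. This bounds the expected sum by $C\alpha\sqrt{n\kappa}$. By the Cauchy-Schwarz inequality, the expected sum is also at most
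$$\frac12\sum_{j=1}^d\mathbb E\Big|\sum_{i=1}^ns_j(Z_i)\Big|\le\alpha\sqrt{nd}.\qquad∎$$

*Proof of Theorem 4.* For the lower bound, let $\psi$ be the indicator of $[0,1)$ and let $\alpha=8\varepsilon$. Identify the $d$ intervals with the points of a shattered set, and let $W_j$ be the learner's prediction at the $j$th point. The excess risk under $P_\theta$ is
$$\frac\alpha{2d}\sum_{j=1}^d(|\theta_j|-\theta_jW_j).$$
Since $\mathbb E|\theta_j|=1/2$, the assumption implies that $\mathbb E\langle\theta,W\rangle\ge d/4$. By Proposition 1,
$$n\ge\frac{cd}{\varepsilon^2},\qquad n\ge\frac{cd^2}{\varepsilon^2\kappa}\ge\frac{cd^2\Lambda}{\varepsilon^2pS}.$$
If $pS\ge d\log(1/\varepsilon)$, the first inequality proves (4). Otherwise, $S\le d/\varepsilon$, so the first inequality gives $n/S\ge c/\varepsilon$. Then $\Lambda\ge c\log(1/\varepsilon)$, and the second inequality proves (4).

For the upper bound, we use the tallies from the proof of Theorem 2, with $a=\lceil4/\varepsilon^2\rceil$. After $d$ bits are reserved for the output, there is room for $b\ge\max\{1,cS/\log(1/\varepsilon)\}$ tallies. Let the stream consist of $\lceil d/(pb)\rceil$ segments of length $n'=\lceil8d/\varepsilon^2\rceil$. Its length is then of the order in (4). Assign each point to one segment of one pass, with at most $b$ points for each such pair. At the end of that segment, store the majority label of its tally.

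Suppose that the point $j$ has probability $\mu_j>0$ and mean label $\xi_j$, and that it occurs $N_j$ times in its segment. Let $k=\min\{N_j,a\}$. By Hoeffding's inequality, its expected contribution to the excess risk, given $N_j$, is at most
$$\mu_j|\xi_j|e^{-k\xi_j^2/2}\le\mu_j\min\{1,k^{-1/2}\}\le\mu_j\Big(\frac1{\sqrt a}+\sqrt{\frac2{N_j+1}}\Big).$$
Since $N_j$ is binomial, $\mathbb E[1/(N_j+1)]\le1/(n'\mu_j)$. By the Jensen and Cauchy-Schwarz inequalities, the expected excess risk is at most $a^{-1/2}+\sqrt{2d/n'}\le\varepsilon$. ∎

*Proof of Theorem 5.* In this proof, constants may depend on $A$ and $\beta$. Let $\nu=n^{1/(2\beta+1)}$.

For the lower bound, let $\psi$ be a nonzero smooth function with support in $(0,1)$ and values in $[0,1]$. If $\alpha=c_1d^{-\beta}$ with $c_1$ small enough, then every $f_\theta$ belongs to $\mathcal F_\beta$. Let $d=\lfloor c_2\nu\rfloor$, where $c_2$ is so small that $\alpha^2\|\psi\|_2^2\ge6A\nu^{-2\beta}$. For large $n$, we have $d\ge c_2\nu/2$.

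Let $W_j$ be $\langle\hat f,\psi_j\rangle/(\alpha\|\psi_j\|_2^2)$, clipped to $[-1,1]$. By Bessel's inequality,
$$\|\hat f-f_\theta\|_2^2\ge\frac{\alpha^2\|\psi\|_2^2}d\,\|W-\theta\|^2.$$
For an $A$-optimal learner, it follows that
$$\frac d6\ge\mathbb E\|W-\theta\|^2\ge\frac d3-2\,\mathbb E\langle\theta,W\rangle.$$
Thus, $\mathbb E\langle\theta,W\rangle\ge d/12$, and Proposition 1 gives $\kappa\ge cd^2/(\alpha^2n)\ge c\nu$. If $S\ge\nu\log n$, there is nothing to prove. Otherwise, $\Lambda\ge c\log n$ for large $n$, and $pS\ge\kappa\Lambda\ge c\nu\log n$.

For the upper bound, divide $[0,1]$ into $d=\lceil\nu\rceil$ equal intervals. The rescaled Legendre polynomials of degree less than $\lceil\beta\rceil$ on these intervals form an orthonormal system of $O(d)$ functions $\phi$, each bounded by $O(\sqrt d)$. For each $\phi$, the learner adds up the values $Y_i\phi(X_i)$, rounded to multiples of $1/n$. Each sum occupies $O(\log n)$ bits.

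The learner uses the resulting averages as the coefficients of $\hat f$. Since $\mathbb E[Y^2\phi(X)^2]\le1$, each coefficient has mean squared error $O(1/n)$. By Taylor's theorem, the squared distance from $f$ to the span of the system is $O(d^{-2\beta})$. Hence, the risk is $O(d/n+d^{-2\beta})=O(\nu^{-2\beta})$. ∎

### A.4 Proofs for Section 5

*Proof of Corollary 1.* Let $\Lambda_0=\log(e+n/d)$, and assume that $pS\le c_0\gamma^2d\Lambda_0$ with $c_0\le1$. Then $S\le d\Lambda_0$, so $\Lambda\ge\Lambda_0-\log\Lambda_0\ge\Lambda_0/2$. It follows that $\kappa\le2c_0\gamma^2d$.

For the loss $\ell(w,(j,y))=(1-w_jy)/2$, we have $\mathrm{gen}=\frac1{2n}\sum_iW_{J_i}Y_i$. Let $\delta=2e^{-c_0\gamma^2d}$, which we may assume to be less than one. By Theorem 3, with probability at least $1-\delta$,
$$\sum_{i=1}^nW_{J_i}Y_i\le2C\sqrt{3c_0}\,\gamma\sqrt{nd}.$$
The result follows by choosing $c_0$ such that $2C\sqrt{3c_0}<1$. ∎
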